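\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rA}{\mathcal{A}}
\newcommand{\rW}{\mathcal{W}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\smallskip\noindent\emph{\underline{#1}:}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\Bc}{\bm{B}_{\mathrm{c}}}
\newcommand{\BF}{\bm{B}_{F}}
\newcommand{\KF}{\bm{K}_{F}}

\begin{document}
\title{A Short Proof of the Optimality of Extended Split Covariance Intersection for Two Estimators}
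\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the correlation between two estimators is partly unknown, their fusion must report a covariance bound that is valid for every correlation compatible with the model. Cros, Amblard, Prieur and Da Rocha proved that, among all linear unbiased fusions of two estimators with split errors, the bounds minimizing a strictly increasing cost are exactly the best bounds of Extended Split Covariance Intersection (ESCI). Their proof studies the ellipsoids that tightly circumscribe a certain volume. This paper gives a short, self-contained proof. If a conservative bound dominated no ESCI bound, each value of the ESCI weight would carry a sign. This sign would be locally constant, yet different at the two ends of the interval. The argument needs only elementary matrix algebra and the connectedness of a segment. It holds in every dimension and for positive semi-definite covariances, and it uses no form of the S-lemma.
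\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Linear Estimation, Conservative Fusion, Split Covariance Intersection}

\section{Introduction}

The nodes of a sensor network improve their estimates by combining them. The best linear combination depends on the cross-covariances of the errors, which a node usually cannot track. It therefore performs a \emph{conservative} fusion: it chooses a gain, together with a bound on the fused covariance that holds whatever the missing terms are.

Covariance Intersection (CI) \cite{julier1997} does this with no knowledge of the cross-covariances. Split CI (SCI) \cite{julier2001} benefits from error components known to be uncorrelated, and Extended SCI (ESCI) \cite{cros2025} from any component whose joint covariance is known. For two estimators, each rule is a family indexed by one weight, and no other linear unbiased fusion does better. This was proved for CI by Reinhardt \emph{et al.} \cite{reinhardt2015}, using a theorem of Kahan \cite{kahan1968}, and for SCI and ESCI by Cros \emph{et al.} \cite{cros2023,cros2025}. The proof in \cite{cros2025} first characterizes a volume contained in every conservative ellipsoid, through a strict concavity property and three cases. It then identifies the ellipsoids tight around this volume, through further cases and the implicit function theorem. A perturbation is added for singular covariances.

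A second route can be assembled from more recent work. Trumpf \emph{et al.} \cite{trumpf2025} prove that CI is optimal for two partial state estimates. Their Theorem~5, a form of Petersen's lemma \cite{petersen1987}, describes the conservative bounds of a fixed gain with one scalar multiplier. The same description follows from a result of Peregudin \cite[Corollary~4.1]{peregudin2026}, obtained with Sion's minimax theorem and a rank bound for semi-definite programs. Neither result is stated for ESCI, but either one yields its optimality, after subtracting the known component and applying the Gauss--Markov theorem. The difficulty then lies in the existence of the multiplier, a fact of the same family as the S-lemma \cite{polik2007}.

The goal of this paper is to prove the optimality theorem for two estimators \cite[Theorem~1]{cros2025} with neither the volume nor the multiplier theorem. The proof compares an arbitrary conservative bound directly with the ESCI bounds, and follows a sign as the weight moves from $0$ to $1$. No external result on fusion or on quadratic forms is invoked. Several ingredients are borrowed. The reduction to a domination statement and the rank-one worst-case correlation appear in \cite{cros2025}. Connectedness arguments of this type are classical for quadratic forms, notably in Yuan's proof of his lemma \cite{yuan1990}; see also \cite{polik2007}. The contribution is to apply such an argument to the fused bounds themselves. These are continuous on the closed interval, so the extreme weights need no separate case.

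Section~\ref{sec:background} sets up the problem and the ESCI rule. Section~\ref{sec:optimality} states and proves the theorem. Section~\ref{sec:discussion} compares the proof with the earlier ones, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the appendices.

\bigbreak
\noindent\textbf{Notation.}
The state has dimension $d\ge1$, and all matrices are real. For symmetric matrices, $\bm A\preceq\bB$ (resp.\ $\bm A\prec\bB$) means that $\bB-\bm A$ is positive semi-definite (resp.\ definite). The positive semi-definite square root of $\bm A\succeq\bm0$ is $\bm A^{1/2}$, and $\norm{\cdot}$ is the Euclidean norm. For $\omega\in[0,1]$, we write $\bar\omega\eqdef1-\omega$.

\section{Background}\label{sec:background}

\subsection{Conservative linear fusion}

Two unbiased estimators of the same state are given. Their stacked error is the sum of two uncorrelated components. For the first component, only the diagonal blocks $\bP_1,\bP_2\succeq\bm0$ of the covariance are known; each has size $d$. For the second, the whole covariance $\bQ\succeq\bm0$, of size $2d$, is known. In \cite{cros2025}, these matrices are written $\tilde{\bP}_1^{(1)}$, $\tilde{\bP}_2^{(1)}$ and $\tilde{\bP}_{\mathrm c}^{(2)}$. The admissible covariances of the stacked error form the set:
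\begin{equation*}
\rA\eqdef\{\bC+\bQ \mid \bC\succeq\bm0,\ \bC_{1,1}=\bP_1,\ \bC_{2,2}=\bP_2\}.
\end{equation*}
SCI is the case of a block-diagonal $\bQ$, and CI the case $\bQ=\bm0$.

Let $\bH\eqdef[\bI_d\ \ \bI_d]\T$. In this paper, a \emph{gain} is a matrix $\bK=[\bK_1\ \ \bK_2]\in\R^{d\times2d}$ that satisfies the unbiasedness condition $\bK\bH=\bI_d$.

\begin{definition}[Conservative fusion]
A gain $\bK$ and a symmetric matrix $\bB$ form a \emph{conservative fusion} if $\bK\bP\bK\T\preceq\bB$ for all $\bP\in\rA$.
\end{definition}

Bounds are ranked by a real cost $J$, defined at least on the conservative bounds. It is \emph{strictly increasing} if $J(\bB)<J(\bB')$ whenever $\bB\preceq\bB'$ and $\bB\ne\bB'$. Examples are the trace and, on positive definite matrices, the determinant.

\begin{prob}[Optimal fusion]\label{prob:main}
Minimize $J(\bB)$ over all conservative fusions $(\bK,\bB)$.
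\end{prob}

\subsection{ESCI fusion rule}

For $\omega\in(0,1)$, the ESCI bound $\BF(\omega)$ and gain $\KF(\omega)$ are defined by \cite{cros2025}:
\begin{subequations}\label{eq:esci}
\begin{align}
\Bc(\omega)&\eqdef\diag(\bP_1/\omega,\ \bP_2/\bar\omega)+\bQ,\\
\BF(\omega)&\eqdef\left(\bH\T\Bc(\omega)^{-1}\bH\right)^{-1},\\
\KF(\omega)&\eqdef\BF(\omega)\bH\T\Bc(\omega)^{-1}.
\end{align}
\end{subequations}
The inverses exist exactly when the matrix
\begin{equation*}
\bP_0\eqdef\diag(\bP_1,\bP_2)+\bQ
\end{equation*}
is invertible, which allows $\bP_1$, $\bP_2$ and $\bQ$ to be singular. If $\bP_0$ itself is singular, $\BF(\omega)$ is defined by the minimality property (a) below, and Appendix~\ref{app:singular} constructs it together with $\KF(\omega)$. As in \cite{cros2025}, the values at $\omega\in\{0,1\}$ are obtained by continuity.

\begin{lem}[Basic properties of ESCI]\label{lem:esci}\leavevmode
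\begin{itemize}
\item[(a)] For $\omega\in(0,1)$, every gain $\bK$ satisfies
\begin{equation*}
\BF(\omega)\preceq\bK\Bc(\omega)\bK\T,
\end{equation*}
and $\KF(\omega)$ is a gain that achieves equality.
\item[(b)] $\BF$ and $\KF$ extend continuously to $[0,1]$.
\item[(c)] For all $\omega\in[0,1]$, $(\KF(\omega),\BF(\omega))$ is a conservative fusion.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:esci}, and Appendix~\ref{app:singular} if $\bP_0$ is singular.
\end{proof}

\section{Optimality of ESCI for two estimators}\label{sec:optimality}

\subsection{Main result}

\begin{thm}[{\cite[Theorem~1]{cros2025}}]\label{thm:main}
Let $\bP_1,\bP_2,\bQ\succeq\bm0$ and let $J$ be strictly increasing. A conservative fusion $(\bK,\bB)$ solves Problem~\ref{prob:main} if and only if $\bB=\BF(\omega^*)$ for some
\begin{equation*}
\omega^*\in\operatorname*{arg\,min}_{\omega\in[0,1]}J(\BF(\omega)).
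\end{equation*}
\end{thm}

By Lemma~\ref{lem:esci}(c), $(\KF(\omega^*),\BF(\omega^*))$ is then a solution for every such $\omega^*$.

\subsection{Sketch of the proof and preliminaries}

Fix a conservative fusion $(\bK,\bB)$. For $\bx\in\R^d$ and $i\in\{1,2\}$, let:
\begin{equation*}
\sigma_i(\bx)\eqdef\norm{\bP_i^{1/2}\bK_i\T\bx}.
\end{equation*}
This is the standard deviation, in the direction $\bx$, that the first component of estimator $i$ contributes to the fused error. The two contributions may be perfectly correlated, which gives the only consequence of conservatism that will be needed.

\begin{lem}[Worst-case variance]\label{lem:worst}
For all $\bx\in\R^d$:
\begin{equation*}
\left(\sigma_1(\bx)+\sigma_2(\bx)\right)^2+\bx\T\bK\bQ\bK\T\bx\le\bx\T\bB\bx.
\end{equation*}
\end{lem}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

The plan is to find a weight $\omega$ with $\BF(\omega)\preceq\bB$. In a single direction $\bx$, it is enough to take a weight that cancels the \emph{imbalance}:
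\begin{equation}\label{eq:imbalance}
\delta(\omega,\bx)\eqdef\bar\omega\,\sigma_1(\bx)-\omega\,\sigma_2(\bx).
\end{equation}
So a direction in which $\omega$ fails asks either for a larger weight ($\delta>0$) or for a smaller one ($\delta<0$). The key point is that all the directions in which $\omega$ fails ask for the same thing.

\subsection{Domination by an ESCI bound}

\begin{thm}\label{thm:domination}
Let $\bP_1,\bP_2,\bQ\succeq\bm0$. For every conservative fusion $(\bK,\bB)$, there exists $\omega\in[0,1]$ such that $\BF(\omega)\preceq\bB$.
\end{thm}
\begin{proof}
Suppose not, and let $\bM(\omega)\eqdef\BF(\omega)-\bB$. Then, for every $\omega\in[0,1]$, the following set is nonempty:
\begin{equation*}
\rW(\omega)\eqdef\{\bx\in\R^d\mid\bx\T\bM(\omega)\bx>0\}.
\end{equation*}

\step{Step 1} \emph{$\delta(\omega,\cdot)$ does not vanish on $\rW(\omega)$.}
Assume $\delta(\omega,\bx)=0$, and let $s\eqdef\sigma_1(\bx)+\sigma_2(\bx)$. Then $\sigma_1(\bx)=\omega s$ and $\sigma_2(\bx)=\bar\omega s$. For $t\in(0,1)$, Lemma~\ref{lem:esci}(a) gives:
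\begin{equation*}
\bx\T\BF(t)\bx\le\left(\frac{\omega^2}{t}+\frac{\bar\omega^2}{1-t}\right)s^2+\bx\T\bK\bQ\bK\T\bx.
\end{equation*}
Let $t\to\omega$. The factor in parentheses tends to $1$, also when $\omega\in\{0,1\}$. By Lemma~\ref{lem:worst}, $\bx\T\BF(\omega)\bx\le\bx\T\bB\bx$, so $\bx\notin\rW(\omega)$.

\step{Step 2} \emph{$\delta(\omega,\cdot)$ has a single sign on $\rW(\omega)$.}
Let $\bx,\by\in\rW(\omega)$. Both $\rW(\omega)$ and $\delta(\omega,\cdot)$ are invariant under $\by\mapsto-\by$, so we may assume $\bx\T\bM(\omega)\by\ge0$. Expanding the product then shows that, for all $\lambda\in[0,1]$:
\begin{equation*}
(\lambda\bx+\bar\lambda\by)\T\bM(\omega)(\lambda\bx+\bar\lambda\by)>0.
\end{equation*}
The segment from $\bx$ to $\by$ thus lies in $\rW(\omega)$. The continuous function $\delta(\omega,\cdot)$ has no zero on it by Step~1, so it has the same sign at $\bx$ and at $\by$. Call this common sign $\kappa(\omega)\in\{-1,+1\}$.

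\step{Step 3} \emph{Contradiction.}
Let $\omega\in[0,1]$ and $\bx\in\rW(\omega)$. For $t\in[0,1]$ close to $\omega$, by continuity, $\bx$ still belongs to $\rW(t)$ and $\delta(t,\bx)$ has the sign of $\delta(\omega,\bx)$. Hence $\kappa$ is locally constant, and therefore constant on $[0,1]$. But $\delta(0,\cdot)=\sigma_1\ge0$ and $\delta(1,\cdot)=-\sigma_2\le0$, so $\kappa(0)=+1$ and $\kappa(1)=-1$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\bK,\bB)$ solve Problem~\ref{prob:main}. By Lemma~\ref{lem:esci}(c), $J(\bB)\le J(\BF(\omega))$ for all $\omega\in[0,1]$. By Theorem~\ref{thm:domination}, $\BF(\omega^*)\preceq\bB$ for some $\omega^*$. Since $J$ is strictly increasing, $\bB=\BF(\omega^*)$, and $\omega^*$ minimizes $J(\BF(\cdot))$.

Conversely, let $\bB=\BF(\omega^*)$ for a minimizer $\omega^*$. For any conservative fusion $(\bK',\bB')$, Theorem~\ref{thm:domination} provides $\omega$ with $\BF(\omega)\preceq\bB'$. Thus $J(\bB)\le J(\BF(\omega))\le J(\bB')$.
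\end{proof}

\section{Discussion}\label{sec:discussion}

No continuity or convexity of $J$ is assumed. If $J$ is only non-decreasing, the same proof shows that the best ESCI fusions are optimal. Strictness is the meaning of ``increasing'' required for the ``only if'' part, as a constant cost shows.

The three steps of Theorem~\ref{thm:domination} replace the analysis of the minimal volume and of tightness in \cite[Sections~4.3--4.4]{cros2025}. They involve no derivative, eigenvector or extremal point. Compared with the route through \cite{trumpf2025} or \cite{peregudin2026}, they take the place of the multiplier theorem and of its proof, while Lemma~\ref{lem:esci} is needed on either route. That theorem bounds $\bK\Bc(\omega)\bK\T$, which may diverge at the ends of the interval, and so the cases $\bK_i\bP_i^{1/2}=\bm0$ are set apart in \cite[Theorem~5]{trumpf2025}. Working with $\BF(\omega)$ removes this distinction.

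The perturbation of \cite[Section~4.5]{cros2025} is also unnecessary, and this avoids a small slip in the arXiv version of January 2025. There, $\varepsilon\bI$ is added to $\bP_1$, $\bP_2$ and $\bQ$, and $\bB+2\varepsilon\bK\bK\T$ is said to be conservative for the new data. However, the new data admit larger cross-covariances. For $d=1$, $\bP_1=\bP_2=1$, $\bQ=\bI_2$, $\bK=[\frac12\ \ \frac12]$ and $\bB=\frac32$, the worst variance becomes $\frac32(1+\varepsilon)>\frac32+\varepsilon$. The theorem itself is unaffected.

The proof relies on there being two estimators: the weights form an interval, and balance is a single scalar equation, whose failure has a sign. Some restriction of this kind is unavoidable, since CI can be suboptimal for three estimators \cite{reinhardt2015}.

\section{Conclusion}\label{sec:conclusion}

For two estimators with split errors, every conservative bound of a linear unbiased fusion dominates an ESCI bound. This follows from the Gauss--Markov inequality, one worst-case correlation per direction, and a sign that cannot change along an interval. The optimality of ESCI for any strictly increasing cost follows, with SCI and CI as special cases.

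\appendix

\section{Proof of Lemma~\ref{lem:esci} for invertible $\bP_0$}\label{app:esci}

The argument $\omega\in(0,1)$ is omitted.

(a) This is the Gauss--Markov theorem. By \eqref{eq:esci}, $\KF\bH=\bI_d$. Every gain $\bK$, including $\KF$, satisfies $\bK\Bc\KF\T=\bK\bH\BF=\BF$. Hence:
\begin{equation*}
\bK\Bc\bK\T-\BF=(\bK-\KF)\Bc(\bK-\KF)\T\succeq\bm0.
\end{equation*}

(b) From $\bP_0\preceq\Bc$ and (a) with $\bK=[\bm0\ \ \bI_d]$:
\begin{equation*}
\KF\bP_0\KF\T\preceq\BF\preceq\bP_2/\bar\omega+\bQ_{2,2}.
\end{equation*}
Since $\bP_0\succ\bm0$, both $\BF$ and $\KF$ stay bounded as $\omega\to0$. Their entries are rational functions of $\omega$, so they have finite limits. The limit $\omega\to1$ is symmetric.

(c) Let $\bP=\bC+\bQ\in\rA$ and $\bm D\eqdef\diag(\bar\omega\bI_d,-\omega\bI_d)$. Comparing blocks gives:
\begin{equation*}
\Bc-\bP=\frac{1}{\omega\bar\omega}\bm D\bC\bm D\succeq\bm0.
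\end{equation*}
So $\KF\bP\KF\T\preceq\BF$ by (a). This inequality and the identity $\KF\bH=\bI_d$ extend to $\omega\in\{0,1\}$ by (b).

\section{Proof of Lemma~\ref{lem:worst}}\label{app:worst}

Choose unit vectors $\bm e_i$ with $\bP_i^{1/2}\bK_i\T\bx=\sigma_i(\bx)\bm e_i$; any unit vector will do if $\sigma_i(\bx)=0$. Let $\bC$ be the symmetric matrix with diagonal blocks $\bP_1$, $\bP_2$ and with:
\begin{equation*}
\bC_{1,2}\eqdef\bP_1^{1/2}\bm e_1\bm e_2\T\bP_2^{1/2}.
\end{equation*}
For $\by=(\by_1,\by_2)\in\R^{2d}$ and $\bm u_i\eqdef\bP_i^{1/2}\by_i$:
\begin{equation*}
\by\T\bC\by=\norm{\bm u_1}^2+\norm{\bm u_2}^2+2(\bm e_1\T\bm u_1)(\bm e_2\T\bm u_2).
\end{equation*}
This is at least $(\norm{\bm u_1}-\norm{\bm u_2})^2\ge0$, so $\bC+\bQ\in\rA$. For $\by=\bK\T\bx$, it equals $(\sigma_1(\bx)+\sigma_2(\bx))^2$. The lemma is therefore the inequality $\bx\T\bK(\bC+\bQ)\bK\T\bx\le\bx\T\bB\bx$.

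\section{ESCI for singular $\bP_0$}\label{app:singular}

This appendix is needed only when the formulas \eqref{eq:esci} are undefined. It uses Rao's device of adding $\bH\bH\T$ to a singular covariance \cite{rao1971}.

Let $\bPi$ be the orthogonal projector onto the kernel of $\bP_0+\bH\bH\T$. Since all the summands are positive semi-definite, $\bPi\bH=\bm0$ and $\Bc(\omega)\bPi=\bm0$ for $\omega\in(0,1)$. Replace $\bQ$ by $\bQ+\bH\bH\T+\bPi$, and mark the resulting objects with a prime. Then $\bP_0'\succ\bm0$, so Appendix~\ref{app:esci} applies to them. Define:
\begin{equation*}
\KF\eqdef\KF',\qquad\BF\eqdef\BF'-\bI_d.
\end{equation*}
Property (b) is inherited. For any gain $\bK$, the matrix $\bm L\eqdef\bK(\bI_{2d}-\bPi)$ is also a gain, so:
\begin{equation*}
\BF'\preceq\bm L\Bc'\bm L\T=\bK\Bc\bK\T+\bI_d.
\end{equation*}
In the other direction, $\Bc+\bH\bH\T\preceq\Bc'$ gives:
\begin{equation*}
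\KF\Bc\KF\T+\bI_d\preceq\KF\Bc'\KF\T=\BF'.
\end{equation*}
Together, these two inequalities prove (a). Property (c) follows from (a) and (b) exactly as in Appendix~\ref{app:esci}.

\end{document}
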